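# What Is a Rollback Worth? Adaptive Experiments with Reversible Deployment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teams that launch the winner of an experiment usually keep watching it, and can roll it back if it disappoints. The sharp theory of adaptive experiments either treats the launch as final or lets every decision be revised at negligible cost. We extend the large-population model of Qin and Russo (2024) so that the experimenter observes post-launch outcomes and may change the deployed arm up to $r$ times, at a price per change. For exponential family outcomes, we find the exact constant in the optimal logarithmic cost, both for negligible prices and for prices polynomial in the population size $n$. One policy attains this constant at every instance. A single rollback does not improve the constant, even when it is free. With Gaussian outcomes and length-regret costs, no number of rollbacks improves it once the price reaches $\sqrt n$, and this exponent is sharp. If rollbacks are free in that setting, each one after the first removes the closest remaining competitor from the experiment. Under general costs, it can be optimal to launch without having ruled out any arm.

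## 1 Introduction

An adaptive experiment typically ends with a launch. Outcomes keep arriving afterwards, in far larger numbers than during the experiment, so the quality of the launched treatment soon becomes known almost exactly. If it falls short, a software feature can be reverted and a drug can be withdrawn. Such reversals are disruptive and cannot be repeated indefinitely, but they are possible.

Qin and Russo (2024) give a sharp theory of experiments that end in a deployment. In their model, an arm is deployed irrevocably, and its later outcomes play no role. The experiment must therefore drive the probability of every wrong deployment down to about $1/n$. At the other extreme is the model of Lai and Robbins (1985), in which any decision can be revised for free.

It is tempting to think that a reversible launch justifies a much shorter experiment. This paper asks when that is true, and how the experiment should then change. The difficulty is that a launch reveals the mean of only one arm. A disappointing launch does not show that some other arm is better, and finding out requires another deployment.

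### 1.1 Contributions

We allow at most $r$ changes of the deployed arm, called *rollbacks*, each at a price $K_n$.

1. **An exact formula for the optimal cost.** We determine the optimal coefficient of $\ln n$ and construct a policy that attains it at every instance (Theorem 3). The requirement that every rival be ruled out is replaced by a counting condition. For each possible value of the best mean, at most $\max\{r,1\}$ arms may remain plausible winners at that value.

2. **A characterization of when reversibility has value.** One rollback never has first-order value. For Gaussian, Bernoulli and Poisson outcomes, two or more rollbacks at price $n^\gamma$ have value exactly when $\gamma$ is below an explicit threshold (Theorems 1 and 4). For Gaussian outcomes and length-regret costs, the threshold is at most $1/2$. The theory of irrevocable deployment thus remains exact well outside its stated assumptions.

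3. **Closed forms below the threshold.** With two Gaussian arms, the optimal cost follows a cube-root law in $\gamma$ (Proposition 1). With cheap rollbacks and length-regret costs, the Gaussian constant moves from that of Qin and Russo to that of Lai and Robbins one arm at a time (Theorem 2).

4. **Optimal experiments need not produce a shortlist.** For any $k\ge3$, there are $k$-armed problems with only two rollbacks in which every optimal design leaves all $k$ arms plausibly best (Proposition 2).

**Limitations.** The results concern leading-order cost at a fixed instance. The policy is built to prove attainability and is not tuned for moderate $n$. Outcomes are assumed stationary, so pre-launch and post-launch data are comparable. The general formula does not cover prices of exact order $\ln n$.

## 2 Numerical teaser

Consider two Gaussian arms, with the same cost for every individual in the experiment. Suppose that two rollbacks are available, each at a price $n^{\gamma+o(1)}$ that is large compared with $\ln n$. The table evaluates the limiting formulas of Section 5. It is not a simulation.

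| Price exponent $\gamma$ | $0$ | $1/64$ | $1/8$ | $1/4$ | $\ge 1/2$ |
|---|---|---|---|---|---|
| Optimal length, relative to irrevocable deployment | 25% | 48% | 77% | 91% | 100% |
| Share of the experiment given to the best arm | 0% | 20% | 34% | 41% | 50% |

At $\gamma=0$, the experiment almost ignores the best arm, because the launch will measure it anyway. Most of the saving has disappeared by $\gamma=1/4$, and none remains at $\gamma=1/2$. With only one rollback, every column would equal the last.

## 3 Literature review

Our model builds on Qin and Russo (2024). Their analysis follows Chernoff (1959) and connects Lai and Robbins (1985) with Garivier and Kaufmann (2016). Other work on the cost of reaching a deployment decision includes Zhang and Ying (2023), Kanarios et al. (2024), Harding and Kandasamy (2025), Yang et al. (2026) and Jiang et al. (2026). These papers treat the decision as final.

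The closest algorithmic idea is the double explore-then-commit strategy of Jin et al. (2021), which overcomes a lower bound of Garivier et al. (2016). It plays the apparent winner for a long time and then re-examines the other arms against that accurate estimate. Our policy borrows this device. Their model neither prices nor limits the re-examinations, and its optimal constant is that of Lai and Robbins.

Agrawal et al. (1988) show that a fixed switching cost leaves the Lai–Robbins constant unchanged. Simchi-Levi and Xu (2019) study regret rates under a budget on all switches. Here switching is unrestricted during the experiment, and we seek exact constants. Farias and Madan (2011) study a different kind of irrevocability, in which a discarded arm cannot be recalled. Henry et al. (2022) study the approval and later withdrawal of a single product in a Bayesian model.

After the launch, our experimenter effectively finds a maximum by querying a few means exactly. This resembles the problem of Kahan (1991), where each unknown lies in a given interval. Our uncertainty set is a joint likelihood region, and the experimenter chooses its shape. Subset selection (Gupta, 1965) suggests using the experiment to produce a shortlist. Theorem 2 and Proposition 2 show that this is optimal for some objectives and not for others.

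We know of no earlier work that determines the optimal constant when deployments can be revised only a few times or at a growing price.

## 4 Problem formulation

### 4.1 Outcome distributions

There are $k\ge2$ arms and $n$ individuals, indexed by $t=0,\dots,n-1$. Outcomes of arm $i$ are independent draws, with mean $\theta_i$, from a regular one-dimensional exponential family. The possible means form an open interval $\mathcal M$. Write $d(\theta,x)$ for the KL divergence between the members with means $\theta$ and $x$. If $V$ is the variance function, then

$$\partial_x d(\theta,x)=(x-\theta)/V(x).\tag{1}$$

Let $\Theta\subset\mathcal M^k$ be the set of instances with a unique best arm $I^*(\boldsymbol\theta)$. When discussing a fixed instance, we label the arms so that $\theta_1>\theta_2\ge\dots\ge\theta_k$, and we call arms $2,\dots,k$ *rivals*. Put

$$\delta_j=\theta_1-\theta_j,\qquad \nu_j=1/d(\theta_j,\theta_1)\quad(j\ne1),$$

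and $\delta_1=0$.

### 4.2 Rollbacks and objectives

A policy knows $n$ and may randomize. It assigns an arm $I_t$ to each individual and observes the outcome. At a stopping time $\tau\le n$, it declares the experiment over. It continues to observe outcomes afterwards, but the number of rollbacks

$$S=\#\{t:\tau<t<n,\ I_t\ne I_{t-1}\}$$

must not exceed $r\in\{0,1,\dots,\infty\}$. The objective is

$$\mathrm{Cost}_{\boldsymbol\theta}(n,\pi)=\mathbb E_{\boldsymbol\theta}^\pi\Big[\sum_{t<\tau}C_{I_t}(\boldsymbol\theta)+\sum_{t\ge\tau}\Delta_{I_t}(\boldsymbol\theta)+K_nS\Big].$$

The functions $C_i$ and $\Delta_i$ are known and continuous on $\Theta$. We assume that $C_i>0$, that $\Delta_i=0$ for the best arm, and that $\Delta_i>0$ for every other arm. *Length-regret costs* are $C_i=c+\delta_i$ and $\Delta_i=\delta_i$, with $c>0$. The case $r=0$ is the model of Qin and Russo.

### 4.3 Large-population asymptotics

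We consider two regimes.

- Rollbacks are *cheap* if $0\le K_n=o(\ln n)$.
- Rollbacks are *costly, with exponent* $\gamma\in[0,1)$, if $K_n/\ln n\to\infty$ and $\ln K_n/\ln n\to\gamma$.

A policy is *consistent* if its cost is $o(n^a)$ for every $a>0$ and every $\boldsymbol\theta\in\Theta$.

**Definition 1 (Optimal constant).** A function $\kappa:\Theta\to(0,\infty)$ is the optimal constant if both of the following hold.

- Every consistent policy satisfies $\liminf_n \mathrm{Cost}_{\boldsymbol\theta}(n,\pi)/\ln n\ge\kappa(\boldsymbol\theta)$ at every instance.
- Some policy satisfies $\mathrm{Cost}_{\boldsymbol\theta}(n,\pi)\sim\kappa(\boldsymbol\theta)\ln n$ at every instance.

A policy attaining the optimal constant is universally efficient in the sense of Qin and Russo. Theorem 3 shows that the optimal constant exists in both regimes.

### 4.4 The irrevocable benchmark

A *design* is a vector $\mathbf N\in[0,\infty)^k$. It represents an experiment with $N_i\ln n$ samples of arm $i$. In this normalization, Qin and Russo (2024) show that the optimal constant for $r=0$ is

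$$\kappa^{\rm irr}=\min\Big\{\sum_iC_iN_i:\ \min_x\big[N_1d(\theta_1,x)+N_jd(\theta_j,x)\big]\ge1\ \text{ for all }j\ne1\Big\}.\tag{2}$$

They also show that the minimizer $\mathbf N^*$ is unique and positive, and that it makes every constraint tight. For a positive design, the inner minimum is attained only at $(N_1\theta_1+N_j\theta_j)/(N_1+N_j)$. We write $\bar\theta_j$ for this point when $\mathbf N=\mathbf N^*$. For Gaussian outcomes, their exploitation rate condition reads

$$C_1(N_1^*)^2=\sum_{j\ne1}C_j(N_j^*)^2.\tag{3}$$

## 5 Main results for Gaussian outcomes

In this section, outcomes are Gaussian with known variance $\sigma^2$.

### 5.1 When the option to roll back has no value

**Theorem 1 (Value of reversibility).** Let $\gamma^*=\max_{j\ne1}N_j^*/(N_1^*+N_j^*)$.

1. If $r\le1$, then $\kappa=\kappa^{\rm irr}$ in both regimes.
2. If $r\ge2$ and rollbacks are cheap, then $\kappa<\kappa^{\rm irr}$.
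3. If $r\ge2$ and rollbacks are costly, then $\kappa<\kappa^{\rm irr}$ for $\gamma<\gamma^*$, and $\kappa=\kappa^{\rm irr}$ for $\gamma\ge\gamma^*$.

If $C_1\le C_j$ for all $j$, then $\gamma^*\le1/2$. If $k=2$, then $\gamma^*=\sqrt{C_1}/(\sqrt{C_1}+\sqrt{C_2})$.

Cost is nondecreasing in $K_n$, and never rolling back is always allowed. Part 1 therefore holds for every price sequence. Likewise, under length-regret costs, every price $K_n\ge\sqrt n$ gives $\kappa=\kappa^{\rm irr}$ at every instance. Two-armed instances with $\delta_2/c\to0$ show that no smaller exponent has this property.

The reason for part 1 is that two nearly tied arms can be ordered only after both have been measured accurately. The launch measures one of them. Measuring the other uses the only rollback, which leaves no way to act on the result.

For part 3, recall that the hardest alternative in (2) both lowers the best arm and raises a rival. Monitoring detects only the first change. For the rival that defines $\gamma^*$, the experiment overestimates the best arm by the corresponding amount with probability about $n^{-\gamma^*}$. Such an event is usually a false alarm. Responding to it costs about $n^{\gamma-\gamma^*}$ in expectation, which is prohibitive when $\gamma>\gamma^*$.

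### 5.2 A cube-root law below the threshold

**Proposition 1 (Two arms).** Suppose that $k=2$, that $r\ge2$, and that rollbacks are costly with $\gamma\le\gamma^*$. Then

$$\kappa=\frac{2\sigma^2}{\delta_2^2}\Big[(\gamma C_1)^{1/3}+\big((1-\gamma)C_2\big)^{1/3}\Big]^3.$$

At $\gamma=0$, this is $C_2\nu_2$, the cost of the Lai–Robbins number of samples from the rival. At $\gamma=\gamma^*$, it is $\kappa^{\rm irr}=2\sigma^2(\sqrt{C_1}+\sqrt{C_2})^2/\delta_2^2$.

### 5.3 Cheap rollbacks remove one rival at a time

**Theorem 2 (Cheap rollbacks under length-regret costs).** Suppose that rollbacks are cheap, costs are length-regret costs, and $1\le r\le k$. Then

$$\kappa(\boldsymbol\theta)=\sum_{j=2}^{r}\frac{2\sigma^2}{\delta_j}+\kappa^{\rm irr}(\theta_1,\theta_{r+1},\dots,\theta_k),$$

where the last term is zero if $r=k$.

An optimal design omits the $r-1$ closest rivals. After the launch, each of them is deployed briefly and contributes only its Lai–Robbins regret. With two rollbacks, the leading-order length of the experiment no longer depends on the gap of the closest rival.

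The two regimes use rollbacks differently. Cheap rollbacks can be a routine way to gather information. Costly rollbacks serve as insurance, and an efficient policy exercises them with vanishing probability.

## 6 A general formula for exponential families

### 6.1 Contenders at a level

Fix an instance and a design. For a *level* $x\in[\theta_k,\theta_1]$, define

$$B(x)=\sum_iN_i\,d\big(\theta_i,\min\{\theta_i,x\}\big),\qquad G_j(x)=B(x)+N_j\,d\big(\theta_j,\max\{\theta_j,x\}\big).$$

In units of $\ln n$, the quantity $B(x)$ is the evidence against the hypothesis that no mean exceeds $x$. The quantity $G_j(x)$ is the evidence against the hypothesis that arm $j$ is best and has mean $x$. The *contenders* at level $x$ are

$$A(x)=\{j:G_j(x)<1\}.$$

If $A(x)$ is nonempty, it contains arm 1.

**Definition 2 (Feasible design).** With cheap rollbacks, a design is feasible if

$$|A(x)|\le\max\{r,1\}\quad\text{at every level }x.\tag{R}$$

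With costly rollbacks, it must also satisfy

$$|A(x)|\le1\quad\text{whenever }x=\theta_1\text{ or }B(x)<\gamma.\tag{P}$$

Condition (R) says that there are enough rollbacks to settle whichever contest the launch reveals. Condition (P) says that contests arise rarely enough to be affordable.

### 6.2 A Lai–Robbins-type formula

**Theorem 3 (Optimal constant).** For every $r$, and in both regimes, the optimal constant exists and equals

$$\kappa(\boldsymbol\theta)=\min_{\mathbf N\text{ feasible}}F_{\boldsymbol\theta}(\mathbf N),\qquad F_{\boldsymbol\theta}(\mathbf N)=\sum_iC_iN_i+\sum_{j\ne1}\Delta_j(\nu_j-N_j)_+ .$$

Algorithm 1 below attains it at every instance.

The feasible set contains $\mathbf N^*$. It is closed, because every violation is expressed by strict inequalities at a fixed level. Since each $C_i$ is positive, the minimum exists. With costly rollbacks, (P) at $x=\theta_1$ says that $N_j\ge\nu_j$, so the second sum vanishes.

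### 6.3 The threshold beyond the Gaussian case

**Theorem 4 (Value of reversibility).** Let $\gamma^*=\max_{j\ne1}N_1^*d(\theta_1,\bar\theta_j)\in(0,1)$.

1. If $r\le1$, then $\kappa=\kappa^{\rm irr}$.
2. If $r\ge2$, and rollbacks are either cheap or costly with $\gamma<\gamma^*$, then $\kappa<\kappa^{\rm irr}$.
3. Suppose that $d$ is convex in its second argument, as it is for Gaussian, Bernoulli and Poisson outcomes. If rollbacks are costly with $\gamma\ge\gamma^*$, then $\kappa=\kappa^{\rm irr}$ for every $r$.

**Remark (Information balance).** For costly rollbacks with $r\ge k$, Appendix C shows that the constraints in (2) persist in a restricted form. They apply only at $x=\theta_1$ and where $N_1d(\theta_1,x)<\gamma$. In the language of Qin and Russo, the skeptic may spend at most $\gamma$ units of evidence on moving the best arm. Given $N_1$, the optimal values of the other coordinates still do not depend on the costs.

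### 6.4 Is a shortlist always optimal?

One way to satisfy (R) is to rule out all but $r$ arms. The condition is weaker than this, because different rivals may contend at different levels.

**Proposition 2 (No arm is ruled out).** Let outcomes be Gaussian with unit variance, let $r=2$, and let rollbacks be costly with $\gamma=0$. For every $k\ge3$, there are an instance and constant costs $C_i$ such that, under every optimal design, each arm is a contender at some level.

Such a design arranges for each rival to be a threat on its own range of levels. The launch then indicates which single rival, if any, needs a second look.

### 6.5 A universally efficient policy

Write $\ell=\ln n$. Put $\rho=\ell^{-1/5}$ for cheap rollbacks, and $\rho=\ell^{-1/5}+|\gamma-\ln K_n/\ell|$ for costly ones. Let $\varepsilon=\rho^{1/4}$.

A design is *safely feasible* if it is feasible after two changes: the threshold $1$ defining contenders becomes $1+\rho$, and $\gamma$ becomes $\gamma+\rho$. Safe feasibility implies feasibility. To *audit* an arm is to assign it to $\lceil\ell^6\rceil$ consecutive individuals and record the mean of those outcomes.

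**Algorithm 1.**

1. **Pilot.** Sample each arm $\lceil\sqrt\ell\rceil$ times. Let $\hat{\boldsymbol\theta}$ be the sample means, rounded to multiples of $1/\ell$. If $\hat{\boldsymbol\theta}\notin\Theta$, use the fallback. Otherwise, choose an optimal design $\hat{\mathbf N}$ for $\hat{\boldsymbol\theta}$ and set
$$M_i=\big\lceil\ell\big((1+\varepsilon)\hat N_i+\varepsilon\big)\big\rceil,\qquad M_i^+=\max\big\{M_i,\lceil(1+\varepsilon)\ell\hat\nu_i\rceil\big\}.$$
Here $\hat\nu_i$ is $\nu_i$ evaluated at $\hat{\boldsymbol\theta}$, and is zero for the best arm of $\hat{\boldsymbol\theta}$. If $\sum_iM_i^+>\ell^2$, use the fallback.

2. **Experiment.** Draw $M_i$ fresh samples of each arm $i$, with means $\mathbf m$. If $\mathbf m\in\Theta$ and $\mathbf M/\ell$ is safely feasible for $\mathbf m$, end the experiment. Otherwise, use the fallback. Let $\hat A(x)$ be the contenders for $(\mathbf m,\mathbf M/\ell)$ at threshold $1+\rho$.

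3. **Launch.** Order the means as $m_{(1)}\ge\dots\ge m_{(k)}$. Audit arms in this order until the largest audit mean so far, $y$, is at least $m_j$ for every unaudited arm $j$. If $s<k$ arms were audited, put $z=\min\{y,m_{(s)}\}$. If $s=k$, put $z=m_{(k)}$.

4. **Check the remaining contenders.** For each unaudited $j\in\hat A(z)$, deploy it to $M_j^+-M_j$ individuals. Pool these outcomes with its outcomes from Step 2, obtaining a mean $m_j^+$. Discard $j$ if $m_j^+<y$ and $M_j^+d(m_j^+,y)\ge(1+\rho)\ell$. Otherwise, audit it immediately.

5. **Settle.** Permanently deploy the arm with the largest audit mean.

*Fallback.* Audit all arms within the experiment, then permanently deploy the one with the largest audit mean.

If an instruction would exceed the rollback budget, the policy keeps its current arm permanently. A test involving an undefined quantity is treated as failed.

## 7 Conclusion

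The ability to reverse a launch lowers the leading-order cost only if the reversal can itself be reversed. For the standard outcome families, its price must also be below an explicit power of the population size. When reversibility does help, the experiment should limit how many arms can compete at any one level, which need not involve eliminating any of them. Open problems include prices of exact order $\ln n$, a simple sampling rule that attains these constants, and the computational complexity of the design problem for general costs.

## Outline of the appendix

Appendices A and B prove the lower and upper bounds in Theorem 3. Appendix C proves Theorem 4, Theorem 1 and Proposition 1. Appendix D proves Theorem 2, and Appendix E proves Proposition 2. Implicit constants may depend on the fixed instance, the outcome family and the cost functions.

## A Proof of the lower bound in Theorem 3

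Fix a consistent policy and $\boldsymbol\theta\in\Theta$. Let $T_i$ and $U_i$ count the assignments of arm $i$ during and after the experiment. Let $J$ be the most frequently assigned arm, with ties broken by index.

### A.1 A change of measure that ends at the launch

For $\boldsymbol\lambda\in\Theta$, let $\mathbb Q_{\boldsymbol\lambda}$ be the law under which outcomes follow $\boldsymbol\theta$ during the experiment and $\boldsymbol\lambda$ afterwards. For a bounded set $\mathcal O$ of designs, put

$$E_n=\{\mathbf T/\ell\in\mathcal O\},\qquad e(\boldsymbol\lambda)=\sup_{\mathbf N\in\mathcal O}\sum_iN_id(\theta_i,\lambda_i).$$

Note that $\mathbb Q_{\boldsymbol\lambda}(E_n)=\mathbb P_{\boldsymbol\theta}(E_n)$.

**Lemma 1.** If $e(\boldsymbol\lambda)<1$, then $\mathbb Q_{\boldsymbol\lambda}(E_n,\,J\ne I^*(\boldsymbol\lambda))\to0$. If rollbacks are costly and $e(\boldsymbol\lambda)<\gamma$, then also $\mathbb Q_{\boldsymbol\lambda}(E_n,\,S\ge1)\to0$.

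*Proof.* The log-likelihood ratio $\Lambda=\ln(d\mathbb Q_{\boldsymbol\lambda}/d\mathbb P_{\boldsymbol\lambda})$ involves only the experimental observations. It is a sum of $k$ random walks, with drifts $d(\theta_i,\lambda_i)$, evaluated at the times $T_i$. By the strong law, each walk stays within $o(\ell)$ of its mean over its first $O(\ell)$ steps. Hence, for $a>e(\boldsymbol\lambda)$ and any events $H_n\subset E_n$,

$$\mathbb P_{\boldsymbol\lambda}(H_n)\ge n^{-a}\,\mathbb Q_{\boldsymbol\lambda}(H_n,\ \Lambda\le a\ell)\ge n^{-a}\big(\mathbb Q_{\boldsymbol\lambda}(H_n)-o(1)\big).$$

If $J\ne I^*(\boldsymbol\lambda)$, at least $n/2$ individuals receive suboptimal arms, at a cost of order $n$ under $\boldsymbol\lambda$. Taking $a<1$ and using consistency gives the first claim. If $S\ge1$, the cost is at least $K_n=n^{\gamma+o(1)}$. Taking $a<\gamma$ gives the second. ∎

### A.2 Excluding infeasible designs

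**Lemma 2.** Suppose that a design violates (R), or that rollbacks are costly and it violates (P) at a level with $B(x)<\gamma$. Then it has a bounded, relatively open neighborhood $\mathcal O$ for which $\mathbb P_{\boldsymbol\theta}(E_n)\to0$.

*Proof.* Let $x$ be the offending level. Let $R=A(x)\setminus\{1\}$, which is nonempty. For small $\xi>0$ and $j\in R$, define the following instances.

- $\boldsymbol\lambda^0$ has first coordinate $x+\xi$ and other coordinates $\min\{\theta_i,x\}$.
- $\boldsymbol\lambda^j$ is $\boldsymbol\lambda^0$ with coordinate $j$ changed to $x+2\xi$.
- $\boldsymbol\mu^j$ is $\boldsymbol\lambda^j$ with coordinate 1 changed to $x+3\xi$.

Their best arms are $1$, $j$ and $1$. As $\xi\to0$, the evidence against them under the given design tends to $B(x)$, $G_j(x)$ and $G_j(x)$. Choose $\xi$ and $\mathcal O$ so that $e<1$ for all these instances. For a violation of (P), also ensure that $e(\boldsymbol\lambda^0)<\gamma$.

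*Violation of (P).* Fix $j\in R$. On $E_n$, we have $\tau=O(\ell)$. For large $n$, the event $\{E_n,S=0,J=1\}$ therefore implies that only arm 1 is deployed. Its probability is the same under $\mathbb Q_{\boldsymbol\lambda^0}$ and $\mathbb Q_{\boldsymbol\lambda^j}$. By Lemma 1,

$$\mathbb P_{\boldsymbol\theta}(E_n)\le\mathbb Q_{\boldsymbol\lambda^0}(E_n,S\ge1)+\mathbb Q_{\boldsymbol\lambda^0}(E_n,J\ne1)+\mathbb Q_{\boldsymbol\lambda^j}(E_n,J\ne j)\to0.$$

*Violation of (R).* Here $r$ is finite. Divide the post-experiment assignments into maximal runs of one arm, and let $\mathcal V$ be the set of arms used in the first $r$ runs. Run $r+1$, if it occurs, lasts until the end whatever its outcomes are. Thus post-experiment outcomes of arms outside $\mathcal V$ affect no assignment.

Suppose that $\boldsymbol\lambda$ and $\boldsymbol\lambda'$ differ only in coordinate $i$, have different best arms, and both satisfy $e<1$. The event $\{E_n,\ i\notin\mathcal V,\ J=I^*(\boldsymbol\lambda)\}$ has the same probability under $\mathbb Q_{\boldsymbol\lambda}$ and $\mathbb Q_{\boldsymbol\lambda'}$. Applying Lemma 1 to both instances gives

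$$\mathbb Q_{\boldsymbol\lambda}(E_n,\ i\notin\mathcal V)\to0.\tag{4}$$

Apply (4) to each pair $(\boldsymbol\lambda^0,\boldsymbol\lambda^j)$. Up to an event of vanishing $\mathbb Q_{\boldsymbol\lambda^0}$-probability, $E_n$ implies $R\subset\mathcal V$. This finishes the proof if $r=0$.

If $r\ge1$, then $|R|\ge r$. So $R\subset\mathcal V$ requires that the first $r$ runs use distinct arms, all from $R$. Let $H_j$ be the event that this happens, that $E_n$ occurs, and that run $r$ uses arm $j$. This event is determined before any post-experiment outcome of arm $j$ is seen. Hence

$$\mathbb Q_{\boldsymbol\lambda^0}(H_j)=\mathbb Q_{\boldsymbol\lambda^j}(H_j)\le\mathbb Q_{\boldsymbol\lambda^j}(E_n,\ 1\notin\mathcal V)\to0,$$

where the limit follows from (4) for the pair $(\boldsymbol\lambda^j,\boldsymbol\mu^j)$. Summing over $j\in R$ completes the proof. ∎

### A.3 Completing the proof

Suppose that $v=\liminf_n\mathrm{Cost}_{\boldsymbol\theta}/\ell$ is finite, and pass to a subsequence attaining it. The variables $T_i/\ell$ and $U_j/\ell$, for $j\ne1$, have bounded expectations. Along a further subsequence, they converge jointly in law to some $(\mathbf N,\mathbf W)$.

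By the portmanteau theorem, each neighborhood from Lemma 2 has probability zero under the law of $\mathbf N$. Countably many of them cover all the designs described in that lemma. Thus $\mathbf N$ is almost surely feasible, except possibly for (P) at $x=\theta_1$.

Next we use the argument of Lai and Robbins. Fix a rival $j$ and $w<\nu_j$. Raise $\theta_j$ to a value $\lambda_j>\theta_1$ with $w\,d(\theta_j,\lambda_j)<1$. Under this alternative, the event $\{T_j+U_j\le w\ell\}$ has cost of order $n$. The calculation in Lemma 1, applied to the whole history, shows that its $\mathbb P_{\boldsymbol\theta}$-probability tends to zero. Hence $N_j+W_j\ge\nu_j$ almost surely.

With costly rollbacks, $\mathbb P_{\boldsymbol\theta}(S\ge1)\le\mathrm{Cost}_{\boldsymbol\theta}/K_n\to0$. Also, $\tau<n/2$ and $J=1$ with probability tending to one. It follows that $\mathbf W=0$ and $N_j\ge\nu_j$, which is (P) at $x=\theta_1$.

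In both regimes, Fatou's lemma now gives

$$v\ge\mathbb E\Big[\sum_iC_iN_i+\sum_{j\ne1}\Delta_jW_j\Big]\ge\mathbb E\,F_{\boldsymbol\theta}(\mathbf N)\ge\min_{\text{feasible}}F_{\boldsymbol\theta}.\qquad∎$$

## B Proof of the upper bound in Theorem 3

Fix $\boldsymbol\theta\in\Theta$, and write $\kappa$ for the minimum in Theorem 3. It is positive, since $F_{\boldsymbol\theta}\ge\sum_{j\ne1}\min\{C_j,\Delta_j\}\nu_j$.

Generate three independent sequences of outcomes for each arm: one for the pilot, one for Steps 2 and 4, and one for its audit. No arm is audited twice. The audit means $\tilde{\boldsymbol\theta}$ are then defined for all arms, whether or not they are observed.

We use the Chernoff bound in the following form. If $m$ is the mean of $M$ independent outcomes with mean $\theta$, then

$$\mathbb P\big(Md(m,\theta)\ge s\big)\le2e^{-s}.\tag{5}$$

Here $d(\cdot,\theta)$ is extended by its limits to the endpoints of $\mathcal M$.

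### B.1 Stability of feasible designs

**Lemma 3.** Fix $H<\infty$. For all large $n$, the following holds. Let $\boldsymbol\theta'$ and $\boldsymbol\theta''$ be within $\rho$ of $\boldsymbol\theta$ in each coordinate, and let $\mathbf N\in[0,H]^k$ be feasible for $\boldsymbol\theta'$. Then every design $\mathbf N''\ge(1+\varepsilon)\mathbf N+\varepsilon\mathbf 1$ is safely feasible for $\boldsymbol\theta''$.

*Proof.* Increasing a design increases $B$ and shrinks the contender sets, so we may assume equality. Use single primes for quantities computed from $(\boldsymbol\theta',\mathbf N)$, and double primes for those computed from $(\boldsymbol\theta'',\mathbf N'')$.

Given a level $x''$ for $\boldsymbol\theta''$, let $x'$ be the nearest level for $\boldsymbol\theta'$. Then $|x'-x''|\le2\rho$. Since $d$ is Lipschitz on compact sets,

$$G_j''(x'')\ge(1+\varepsilon)G_j'(x')-O(\rho),\qquad B''(x'')\ge(1+\varepsilon)B'(x')-O(\rho).$$

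As $\rho=\varepsilon^4$, the inequality $G'_j(x')\ge1$ implies $G''_j(x'')\ge1+\rho$. This proves the safe version of (R). If $\gamma>0$, then $B''(x'')<\gamma+\rho$ implies $B'(x')<\gamma$, which proves the safe version of (P).

If $\gamma=0$, then $B''(x'')<\rho$ implies $\varepsilon\,d(\theta_1'',x'')<\rho$. Hence $|x''-\theta_1'|=O(\varepsilon^{3/2})$. For every rival $j$, condition (P) at $\theta_1'$ gives

$$G''_j(x'')\ge(1+\varepsilon)G_j'(\theta_1')-O(\varepsilon^{3/2})\ge1+\rho.\qquad∎$$

### B.2 The launch visits only contenders at one level

Suppose that Step 3 is reached. Let $\hat B$ and $\hat G_j$ be computed from $(\mathbf m,\mathbf M/\ell)$, and put

$$Z=\sum_iM_i\,d(m_i,\tilde\theta_i).$$

**Lemma 4.** Suppose that $\tilde{\boldsymbol\theta}\in\Theta$ and $Z<(1+\rho)\ell$. Then $\hat B(z)\le Z/\ell$. Moreover, $\hat A(z)$ contains $I^*(\tilde{\boldsymbol\theta})$ and every arm that Step 3 calls for.

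*Proof.* Consider the instructions without the rollback budget. Every arm with $m_i>z$ is audited in Step 3, and we claim that it satisfies $\tilde\theta_i\le z$. This is clear if $z=y$. Otherwise $z=m_{(s)}$, and the arm is among the first $s-1$. Step 3 did not stop after those arms, so $\tilde\theta_i<m_{(s)}$.

By (1),

$$\ell\hat B(z)\le\sum_{i:\,m_i>z}M_i\,d(m_i,\tilde\theta_i)\le Z.$$

Each arm audited in Step 3 has $m_i\ge z$, so $\hat G_i(z)=\hat B(z)<1+\rho$.

If $j=I^*(\tilde{\boldsymbol\theta})$ is not audited in Step 3, then $m_j\le z\le y\le\tilde\theta_j$. Adding $M_jd(m_j,z)\le M_jd(m_j,\tilde\theta_j)$ to the first inequality in the display gives $\ell\hat G_j(z)\le Z$. ∎

Under the hypotheses of Lemma 4, Steps 3 and 4 visit $q\le|\hat A(z)|\le\max\{r,1\}$ arms, each in a single run. If $q=1$, no rollback occurs. If $q\ge2$, at most $q\le r$ rollbacks occur, including the one in Step 5. The budget therefore never interrupts the instructions.

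If, in addition, rollbacks are costly and $Z<(\gamma+\rho)\ell$, then safe feasibility gives $|\hat A(z)|=1$. In that case no rollback occurs.

### B.3 Bounding the costs of errors and rollbacks

Call the audits *accurate* if $\|\tilde{\boldsymbol\theta}-\boldsymbol\theta\|_\infty\le\ell^{-2}$. By (5), this fails with probability $e^{-\Omega(\ell^2)}$. For large $n$, accurate audits satisfy $I^*(\tilde{\boldsymbol\theta})=1$.

Condition on a pilot for which Step 2 is run, and let $X=\sum_iM_id(m_i,\theta_i)$. The summands are independent. By (5), each has moment generating function at most $2/(1-a)$ at $a\in(0,1)$. Taking $a=1-1/s$ gives

$$\mathbb P(X\ge s)\le e\,(2s)^ke^{-s}\qquad(s>1).$$

Let $\eta$ denote the natural parameter. We have the identity

$$d(m,\tilde\theta)=d(m,\theta)+d(\theta,\tilde\theta)+\big(\eta(\theta)-\eta(\tilde\theta)\big)(m-\theta).$$

Convexity of $d(\cdot,\theta)$ gives $|m-\theta|=O(1+d(m,\theta))$. Since $\sum_iM_i\le\ell^2$, accurate audits imply $Z\le X+O(1+X/\ell^2)$. Hence, for $\ell^{4/5}\le s\le2\ell$,

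$$\mathbb P(\text{Step 3 is reached, audits are accurate, }Z\ge s)=O(\ell^ke^{-s}).\tag{6}$$

*Errors.* Suppose that the audits are accurate. The fallback then selects arm 1. By Lemma 4, Steps 3–5 also select arm 1, unless $Z\ge(1+\rho)\ell$ or Step 4 discards arm 1.

The first event has probability $o(1/n)$ by (6), since $\rho\ell\ge\ell^{4/5}$. In the second event, $y$ is the audit mean of a rival, so $m_1^+<y<\theta_1$. Thus $M_1^+d(m_1^+,\theta_1)\ge(1+\rho)\ell$. As $M_1^+$ is determined by the pilot, (5) bounds this probability by $o(1/n)$. The permanent deployment therefore has expected cost $o(1)$.

*Rollbacks.* The policy always has $S\le k$, so cheap rollbacks cost $o(\ell)$. For costly rollbacks, $(\gamma+\rho)\ell\ge\ln K_n+\ell^{4/5}$. Section B.2 and (6) then give $\mathbb P(S\ge1)=o(1/K_n)$, so their expected cost is $o(1)$.

### B.4 Bounding the remaining cost

At most $O(\ell^6)$ individuals are treated before the permanent deployment. Call the data *typical* if the audits are accurate and every $\hat\theta_i$, $m_i$ and $m_i^+$ that is computed lies within $\ell^{-1/5}$ of $\theta_i$.

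For large $n$, each of these means uses at least $\sqrt\ell$ samples. By (5), the data are atypical with probability $e^{-\Omega(\ell^{1/10})}$. Atypical data thus contribute $o(1)$ to the remaining cost.

Suppose that the data are typical. Let $\mathbf N^\circ$ be an optimal design for $\boldsymbol\theta$. By Lemma 3, the design $(1+\varepsilon)\mathbf N^\circ+\varepsilon\mathbf1$ is feasible for $\hat{\boldsymbol\theta}$. Continuity of the costs gives $F_{\hat{\boldsymbol\theta}}(\hat{\mathbf N})\le\kappa+o(1)$. Hence $\hat{\mathbf N}$ is bounded, and $F_{\boldsymbol\theta}(\hat{\mathbf N})\le\kappa+o(1)$, uniformly over typical data.

In particular, $\sum_iM_i^+=O(\ell)$. A second application of Lemma 3, from $\hat{\boldsymbol\theta}$ to $\mathbf m$, shows that the check in Step 2 succeeds. The fallback is therefore not used.

Step 3 audits only arm 1, which costs nothing because $\Delta_1=0$. Every rival examined in Step 4 is discarded, since $m_j^+<y$ and

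$$M_j^+d(m_j^+,y)\ge(1+\varepsilon)\big(1-O(\rho)\big)\ell\ge(1+\rho)\ell.$$

The remaining cost is at most

$$O(\sqrt\ell)+\sum_iC_iM_i+\sum_{j\ne1}\Delta_j(M_j^+-M_j)\le\ell\big(F_{\boldsymbol\theta}(\hat{\mathbf N})+o(1)\big)\le(\kappa+o(1))\ell.$$

This holds at every instance, so the policy is consistent. Together with Appendix A, it proves Theorem 3. ∎

## C Proofs of the threshold results

Write $a(x)=d(\theta_1,x)$ and $b_j(x)=d(\theta_j,\max\{\theta_j,x\})$. For each rival $j$,

$$B(x)\ge N_1a(x),\qquad G_j(x)\ge N_1a(x)+N_jb_j(x),\tag{7}$$

with equality in both when $x\ge\theta_2$. The $j$th constraint in (2) is equivalent to $N_1a+N_jb_j\ge1$ at all levels. Under those constraints no rival ever contends, and $N_j\ge\nu_j$. Thus $\kappa\le\kappa^{\rm irr}$ in all cases.

### C.1 Proof of Theorem 4

*Part 1.* If $r\le1$, condition (R) says that no rival contends at any level. At $x=\theta_2$, this gives $N_1a(\theta_2)\ge1$. Hence $N_1a+N_jb_j\ge1$ for $x\le\theta_2$. For $x\ge\theta_2$, the same inequality follows from equality in (7). Every feasible design therefore satisfies the constraints in (2).

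*Part 2.* First suppose that rollbacks are costly and $\gamma<\gamma^*$. Let $j$ attain the maximum defining $\gamma^*$. By (1), the function $N_1^*a+N_j^*b_j$ attains its minimum value 1 only at $\bar\theta_j$. The compact set of levels where $N_1^*a\le\gamma$ excludes that point.

We can therefore decrease $N_j^*$ slightly while keeping the function at least 1 on this set, which includes $\theta_1$. No other rival becomes a contender. By (7), the new design satisfies (P), and it satisfies (R) with $r=2$. It has strictly smaller cost. For cheap rollbacks, use the design constructed for $\gamma=0$.

*Part 3.* It suffices to drop (R). For $\gamma\in(0,1)$, let $\mathcal N_\gamma$ be the set of designs satisfying (P). Condition (P) at $\theta_2$ forces $N_1a(\theta_2)\ge\gamma$, so only levels above $\theta_2$ impose further constraints.

For $u\ge\gamma/a(\theta_2)$ and $0\le t<\gamma$, let $x_t(u)\in(\theta_2,\theta_1]$ solve $u\,a(x)=t$. Then

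$$\mathcal N_\gamma=\Big\{\mathbf N:\ N_1\ge\frac{\gamma}{a(\theta_2)},\quad N_j\ge\frac{1-t}{b_j(x_t(N_1))}\ \text{ for all }j\ne1,\ 0\le t<\gamma\Big\}.$$

We claim that this set is convex. The bound for $t=0$ is constant in $N_1$. For $t>0$, differentiation using (1) gives

$$\frac{d}{du}\,\frac1{b_j(x_t(u))}=-\frac1t\cdot\frac{a(x)^2/(\theta_1-x)}{b_j(x)^2/(x-\theta_j)},\qquad x=x_t(u).$$

On $(\theta_2,\theta_1)$, convexity of $d$ makes $a(x)/(\theta_1-x)$ nonincreasing and $b_j(x)/(x-\theta_j)$ nondecreasing. Also, $a$ decreases, $b_j$ increases, and $x_t(u)$ increases with $u$. The displayed derivative is thus nondecreasing in $u$, which proves the claim.

Suppose that $\gamma>\gamma^*$. For $\mathbf N$ near $\mathbf N^*$, the weighted average minimizing $N_1a+N_jb_j$ satisfies $N_1a<\gamma$, by continuity. If such a design belongs to $\mathcal N_\gamma$, it therefore satisfies the constraints in (2). So $\mathbf N^*$ is a local minimizer of a linear function on the convex set $\mathcal N_\gamma$, and hence a global minimizer.

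Finally, let $\mathbf N\in\mathcal N_{\gamma^*}$. For $\gamma\in(\gamma^*,1)$, the design $(\gamma/\gamma^*)\mathbf N$ lies in $\mathcal N_\gamma$. Hence $\sum_iC_iN_i\ge(\gamma^*/\gamma)\kappa^{\rm irr}$. Letting $\gamma\downarrow\gamma^*$ settles the boundary case. ∎

### C.2 Proof of Theorem 1

For Gaussian outcomes, the two terms in the tight constraint

$$N_1^*d(\theta_1,\bar\theta_j)+N_j^*d(\theta_j,\bar\theta_j)=1$$

are in the ratio $N_j^*:N_1^*$. The two definitions of $\gamma^*$ therefore agree, and Theorem 4 gives parts 1–3. By (3), $N_j^*/N_1^*\le\sqrt{C_1/C_j}$, with equality if $k=2$. This gives the remaining claims. ∎

### C.3 Proof of Proposition 1

Condition (R) is vacuous. If $\gamma=0$, the only constraint is $N_2\ge\nu_2$, and the formula follows.

Let $\gamma>0$. A feasible design has a level $x=\theta_1-y$ with $N_1a(x)=\gamma$. By (P) and continuity, $N_2b_2(x)\ge1-\gamma$. Hence $0<y<\delta_2$, and the cost is at least

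$$2\sigma^2\Big[\frac{\gamma C_1}{y^2}+\frac{(1-\gamma)C_2}{(\delta_2-y)^2}\Big].$$

This expression is minimized when $y/(\delta_2-y)=\big(\gamma C_1/((1-\gamma)C_2)\big)^{1/3}$, and its minimum is the claimed value.

For this $y$, take $N_1=\gamma/a(x)$ and $N_2=(1-\gamma)/b_2(x)$. The convex function $N_1a+N_2b_2$ equals 1 at $x$, so the design is feasible if its derivative there is nonnegative. That condition is $\gamma/y\le(1-\gamma)/(\delta_2-y)$. It reduces to $\gamma/(1-\gamma)\le\sqrt{C_1/C_2}$, which is $\gamma\le\gamma^*$. ∎

## D Proof of Theorem 2

Rescaling outcomes and costs, we may take $\sigma=1$. Parametrize levels by their depth $y=\theta_1-x$. Then $\nu_j=2/\delta_j^2$ and

$$B(y)=\tfrac12\sum_iN_i(y-\delta_i)_+^2,\qquad G_j(y)=B(y)+\tfrac12N_j(\delta_j-y)_+^2.$$

The objective is

$$F(\mathbf N)=c\sum_iN_i+\sum_{j\ne1}\delta_j(N_j-\nu_j)_++\sum_{j\ne1}\frac2{\delta_j}.\tag{8}$$

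If $r=k$, then $\mathbf N=0$ is feasible and optimal. Assume from now on that $r<k$.

For the upper bound, set $N_2=\dots=N_r=0$ and use the optimal irrevocable design on the other arms. By (7), no arm $j>r$ ever contends. This design is feasible and has the stated cost.

For the lower bound, fix any feasible $\mathbf N$. We construct a design that omits arms $2,\dots,r$, satisfies the constraints in (2) for the remaining arms, and increases neither of the first two sums in (8).

**Step 1: choosing the allocation of the best arm.** Put $D=\delta_{r+1}$ and

$$Y=\sup\Big\{y>0:\ y\sum_{i:\,\delta_i<y}N_i\le\frac2D\Big\},\qquad u=\frac2{DY}.$$

Since $\mathbf N\ne0$, we have $0<Y<\infty$. Taking limits from either side of $Y$ gives

$$\sum_{\delta_i<Y}N_i\le u\le\sum_{\delta_i\le Y}N_i.$$

In particular, $B(y)\le uy^2/2$ for $y\le Y$.

We claim that $Y<D$. Otherwise $u\le2/D^2$. For small $\xi>0$, every arm $i\le r+1$ would then satisfy

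$$G_i(D-\xi)\le(1-\xi/D)^2+N_i\xi^2/2<1,$$

contrary to (R).

Write $u_i=N_1+\dots+N_i$, and let $p$ be the least index with $u_p\ge u$. Then $\delta_p\le Y<D$, so $u\delta_p^2<2$. Define $N_p'=u_p-u$, and $N_i'=N_i$ for $i>p$. These numbers are nonnegative, and

$$\sum_iN_i=u+\sum_{i\ge p}N_i'.$$

**Step 2: bounding the allocation of a non-contender.** Fix $j>r$, and put

$$y=\frac2{u\delta_j}\le Y,\qquad t=\frac y{\delta_j}=\frac{uy^2}2=\frac{\nu_j}u\in(0,1),\qquad f_j=\frac{\nu_j}{1-t}.$$

Then $u+f_j=u/(1-t)$. Also $1/u+1/f_j=\delta_j^2/2$, so the pair $(u,f_j)$ satisfies the $j$th constraint in (2).

By (R), at least $j-r$ of the arms $1,\dots,j$ are not contenders at depth $y$. Let $i$ be any of them. Since $B(y)\le t<1$, we have $\delta_i>y$ and $N_i(\delta_i-y)^2\ge2(1-t)$. Using $t\le y/\delta_i<1$, we obtain

$$N_i\ge\frac{\nu_i}{1-t}\ge f_j,\qquad \delta_i(N_i-\nu_i)\ge\frac2{\delta_i}\cdot\frac t{1-t}\ge\delta_j(f_j-\nu_j).\tag{9}$$

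We next show that $i\ge p$ and $N_i'\ge f_j$. Only arms preceding $i$ contribute to $B(y)$, so

$$u_{i-1}y^2+N_i(\delta_i-y)^2\ge2.\tag{10}$$

This implies $u_i\delta_i^2\ge2$, which rules out $i<p$. If $i>p$, the claim follows from (9). If $i=p$, there are two cases.

- Suppose that $y\ge\delta_p/2$. In (10), move weight $u-u_{p-1}$ from the second square to the first, which is at least as large. This gives $N_p'(\delta_p-y)^2\ge2(1-t)$. Hence $N_p'\ge f_j$, as in (9).
- Suppose that $y<\delta_p/2$. Then (10) gives $u_p(\delta_p-y)^2\ge2$. Since $\nu_p>u$,
$$u_p\ge\frac{\nu_p}{(1-y/\delta_p)^2}\ge\frac u{1-t}=u+f_j.$$

In either case, $N_p'\ge f_j$.

**Step 3: summing.** For each $j>r$, the $(j-r)$th largest of the numbers $N_i'$ is at least $f_j$. By (9), the $(j-r)$th largest of the numbers $\delta_i(N_i-\nu_i)_+$ is at least $\delta_j(f_j-\nu_j)$. Summing over $j$ gives

$$\sum_iN_i\ge u+\sum_{j>r}f_j,\qquad\sum_{i\ne1}\delta_i(N_i-\nu_i)_+\ge\sum_{j>r}\delta_j(f_j-\nu_j).$$

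Substituting in (8),

$$F(\mathbf N)\ge\sum_{j=2}^r\frac2{\delta_j}+cu+\sum_{j>r}(c+\delta_j)f_j\ge\sum_{j=2}^r\frac2{\delta_j}+\kappa^{\rm irr}(\theta_1,\theta_{r+1},\dots,\theta_k).\qquad∎$$

## E Proof of Proposition 2

We use the depth notation of Appendix D. Put $\alpha=1/(16k)$, and choose

$$\delta_j=(9/\alpha)^{j-2},\qquad C_j=\nu_j^{-2}\quad(j\ge2),\qquad C_1=1/16.$$

Then $\delta_2=1$ and $\nu_j\le2$. Condition (P) says that $N_j\ge\nu_j$. Up to an additive constant, the cost of a feasible design is

$$X(\mathbf N)=\frac{N_1}{16}+\sum_{j\ne1}\frac{N_j-\nu_j}{\nu_j^2},$$

and every term is nonnegative.

*A feasible design with $X<1/8$.* Take $N_1=1$ and $N_j=\nu_j(1+\alpha\nu_j)$. Then $X=1/16+(k-1)\alpha<1/8$.

To check (R), write a depth as $y=2s/\delta_j$. Using $B(y)\ge y^2/2$ and $(1-w)_+^2\ge1-2w$, we obtain

$$G_j(y)\ge s^2\nu_j+(1+\alpha\nu_j)(1-2s\nu_j)\ge1+\nu_j(s^2+\alpha-3s).$$

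Rival $j$ can therefore contend only if $\alpha/3<s<3$, that is, only if

$$\frac{2\alpha}{3\delta_j}<y<\frac6{\delta_j}.$$

These intervals are pairwise disjoint. At most one rival contends at any level, so (R) holds with $r=2$.

*Ruling out a rival forces $X\ge1/4$.* Suppose that rival $j$ never contends under a feasible design. Let $u=\max\{N_1,4\}$, $y=2/(u\delta_j)$ and $t=\nu_j/u\le1/2$. Since $y<\delta_2$, we have $B(y)=N_1y^2/2\le t$. The inequality $G_j(y)\ge1$ then gives

$$N_j\ge\frac{\nu_j}{1-t}\ge\nu_j+\frac{\nu_j^2}{u}.$$

Hence

$$X(\mathbf N)\ge\frac{u-4}{16}+\frac1u\ge\frac14.$$

No such design is optimal. Thus, under an optimal design, every rival contends at some level. Arm 1 always contends at the level $\theta_1$. ∎
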